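\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

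\title{Identifying Activity without Nondegeneracy Assumptions:\\
A Smoothed Quasi-Polynomial Bound for\\ Nonconvex Eigenvalue Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification theorems say that sufficiently accurate approximate critical points reveal the active structure of a solution. We bound the work needed to reach such accuracy when minimizing the largest eigenvalue of a nonconvex block-diagonal matrix function of order $m$. We assume three bounded derivatives and linear growth, and we perturb the problem by a small Gaussian tilt of the objective and a small Gaussian shift of the matrix. A randomized method then finds, with high probability, a point from which every proximal point iterate has exactly the activity of a strict local minimizer, and from which Newton's method on the Moreau envelope converges quadratically. The method solves $K^{O(\log^2 2m)}$ strongly convex subproblems exactly, where $K$ is polynomial in the dimensions, the data bounds, and the reciprocals of the noise level and failure probability. We do not assume linear independence of active gradients or its semidefinite analogue, strict complementarity, or any second-order condition. The bound extends to nonlinear and nonlinear semidefinite programs under a uniform, global Mangasarian--Fromovitz condition.
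\end{abstract}

\section{Introduction}

This paper concerns the work needed to find the active structure of a local minimizer of the composite problem
\begin{equation}\label{P}
\min_x\; F(x):=\lmax\big(C(x)+B\big)-\ip{a}{x}.
\end{equation}
The map $C$ takes $\R^n$ into the space $\bS$ of symmetric $m$-by-$m$ matrices with a prescribed block-diagonal pattern. We give $\bS$ the trace inner product and the Frobenius norm $|\cdot|$, and write $d=\dim\bS$. The \emph{tilt} $a\in\R^n$ and the \emph{shift} $B\in\bS$ will be small and random. We impose the following condition throughout.

\begin{assumption}\label{A}
The map $C$ is three times continuously differentiable. For some $L\ge1$, its first three derivatives have norm at most $L$ everywhere, $|C(0)|\le L$, and $\lmax(C(x))\ge |x|/L-L$ for all $x$.
\end{assumption}

The assumption involves neither convexity nor any relation among the derivatives of different entries of $C$. With blocks of order one, \eqref{P} is the finite minimax problem. Exact penalization brings nonlinear and nonlinear semidefinite programs into the same form (Section~\ref{sec:nlp}).

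The graph of the subdifferential $\partial\lmax$ consists of the pairs $(Y,V)\in\bS\times\bS$ with
\[
V\succeq0,\qquad \tr V=1,\qquad \big(\lmax(Y)I-Y\big)V=0 .
\]
A \emph{multiplier} for a point $x$ is a matrix $V\in\partial\lmax(C(x)+B)$ with $\nabla C(x)^*V=a$.

\begin{definition}
The {\bf activity} of a pair $(Y,V)$ in the graph of $\partial\lmax$ lists, for each block, the multiplicity of $\lmax(Y)$ as an eigenvalue of that block of $Y$, and the rank of that block of $V$.
\end{definition}

Lewis and Wright \cite{LW}, extending work on degenerate nonlinear programs \cite{OW} (see also \cite{FFK}), decompose a subdifferential graph into finitely many closed sets. For $\lmax$ they use lower bounds on the multiplicity and upper bounds on the rank. They prove that a sufficiently accurate approximation to a critical point reveals an \emph{actively sufficient} set: one containing the solution together with one of its multipliers. Their constraint qualification only bounds the multipliers, and is automatic for \eqref{P}. The proof is by compactness, so it does not say what accuracy suffices or what that accuracy costs.

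In the worst case the cost appears prohibitive. Finding a local minimizer of a quadratic over a polytope is NP-hard \cite{AZ}, and even finding a Karush--Kuhn--Tucker point over a box is CLS-complete \cite{FGHS}. Explicit identification times for convex problems \cite{NSH,DILY} depend on margins or error-bound constants at the unknown solution. Almost every tilt and shift makes minimizers nondegenerate \cite{SR,DIL}, but these results rest on Sard's theorem, whose general quantitative forms \cite{YC} lose factors exponential in the dimension.

We therefore use the smoothed model of Spielman and Teng \cite{ST04}, in which an arbitrary instance receives a small random perturbation. The closest precedent is their analysis of how soon an interior-point method finds the optimal basis of a linear program \cite{ST03}. Smoothed bounds are also known for global optima of discrete problems \cite{BV}, for local maximum cuts \cite{ER}, and for convex and gradient-dominated minimization \cite{CC}. None of these results covers the nonconvex problem \eqref{P}.

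\section{Main result}

We work in exact real arithmetic. A \emph{basic step} is an evaluation of $C$ and its first two derivatives, a standard linear algebra computation, a draw of a random sample, or the exact solution of the smooth strongly convex subproblem \eqref{env} below.

\begin{theorem}\label{main}
Suppose Assumption~\ref{A} holds, let $\sigma,p\in(0,1)$, and let $(a,B)$ be a centered Gaussian vector with covariance between $\sigma^2I$ and $L^2I$. For a suitable absolute constant $c$, put
\[
K=\frac{2nmL}{\sigma p},\qquad \gamma=K^{-c\log 2m},\qquad \rho=K^{-c\log^2 2m}.
\]
There is a randomized algorithm, using at most $1/\rho$ basic steps, for which the following holds outside an event of probability at most $p$. If $|a|\le 1/(2L)$ and $|B|\le L$, then the algorithm returns a point $x_0$ and a prox parameter in $[100L^2,256L^2]$, and there is a point $\bar x$ with these properties.
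\begin{itemize}
\item[\rm(a)] $F(x)\ge F(\bar x)+\gamma|x-\bar x|^2$ whenever $|x-\bar x|\le\rho$.
\item[\rm(b)] The multiplier $\bar V$ for $\bar x$ is unique, and $\bar Y=C(\bar x)+B$ satisfies $\bar V+\lmax(\bar Y)I-\bar Y\succeq\rho I$.
\item[\rm(c)] The proximal point iterates $x_k$ for $F$, started at $x_0$, satisfy $|x_k-\bar x|\le(1-\gamma)^k$. For every $k\ge1$, the matrix $C(x_k)+B$ and the multiplier of the $k$th proximal subproblem have the same activity as $(\bar Y,\bar V)$.
\item[\rm(d)] Newton's method for the Moreau envelope of $F$, started at $x_0$, is well defined, and its $k$th iterate lies within $2^{-2^k}$ of $\bar x$.
\end{itemize}
\end{theorem}

By (b) and (c), one proximal step from $x_0$ reveals all the actively sufficient sets of the decomposition in \cite{LW}. The theorem cannot be proved by showing that perturbation makes the whole problem well conditioned, as the next example indicates.

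\begin{example}
For $n\ge3$, consider the constraints $0\le x_i\le1$ and $\sum_i(3/4)^ix_i\le1$. Change each bound arbitrarily by at most $1/20$. Starting at the lowest corner of the box, raise $x_1,\dots,x_n$ in turn to their upper bounds whenever feasibility permits. By induction, the slack in the last constraint never exceeds the amount that the remaining variables can absorb by more than $3(3/4)^n$. We end at a vertex with $n$ active constraints and a further slack of at most $3(3/4)^n$. Thus exponentially near-degenerate vertices survive every such perturbation.
\end{example}

The algorithm has to avoid such points. It uncovers the random data in stages, and at each stage it settles near a point that the still hidden part of the data is unlikely to dislodge (Section~\ref{sec:search}). Because we have no bound on the conditioning of the active gradients, the hidden part must be shaped by the current slacks and multipliers (Section~\ref{sec:frames}). We count degenerate directions in the same scaling (Section~\ref{sec:deg}), and show that a bounded number of stages halves their number (Section~\ref{sec:halve}).

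Several ingredients have familiar origins. Uncovering a Gaussian vector with adaptively chosen covariances is akin to stochastic localization \cite{Eldan}. Linear perturbations break ties in Stegall's principle \cite{Stegall} and in isolation lemmas \cite{BV,ST03}. Our scaling is the primal-dual scaling of interior-point methods \cite{NT}, and we write complementarity in the symmetrized form of \cite{AHO}.

\paragraph{Conventions.}
The letter $c$ denotes positive absolute constants. We write $s\lesssim t$ for $s\le K^ct$, and $O_K(t)$ for a quantity of norm $\lesssim t$. We replace $K$ by a large absolute power of itself, rounded up to an integer; the power is chosen after all other constants. In particular $K$ exceeds all the dimensions below. We also substitute $x/(16L)$ for $x$. From now on, therefore, the first three derivatives of $C$ have norm at most $1/16$, we have $\lmax(C(x))\ge|x|/(16L^2)-L$, and the condition on the tilt reads $|a|\le1/(32L^2)$.

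\section{Proximal subproblems and their scaling}\label{sec:frames}

It helps to attach a weight $\tau$ to the eigenvalue term. A \emph{parameter} is a triple $\omega=(a,\tau,B)$ in $\bW=\R^n\times\R\times\bS$ with $0<\tau\le4$. We regard $\R^n$ as a subspace of $\bW$, with orthogonal projector $P$. For $\nu>0$ define
\[
h^\nu_\tau(Y)=\max\{\ip VY+\nu\log\det V:\ V\in\bS,\ V\succ0,\ \tr V=\tau\},
\]
let $h^0_\tau=\tau\lmax$, and consider the envelope
\begin{equation}\label{env}
e^\nu_\omega(y)=\min_x\Big\{h^\nu_\tau\big(C(x)+B\big)-\ip ax+\tfrac12|x-y|^2\Big\}.
\end{equation}
The objective is a supremum of functions with Hessian at least $\frac34I$, so it is strongly convex.

A \emph{state} is a quadruple $z=(x,u,S,V)\in\R^n\times\R\times\bS\times\bS$. Define
\[
\Psi(z)=\big(x+\nabla C(x)^*V,\ \tr V,\ uI-C(x)-S\big)\in\bW .
\]
The optimality conditions for \eqref{env} are
\begin{equation}\label{opt}
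\Psi(z)=\omega+y,\qquad S,V\succeq0,\qquad SV=\nu I .
\end{equation}
For $\nu>0$ they have a unique solution, depending only on $\pi=\omega+y$. We denote it by $z^\nu(\pi)$, and its first component by $x^\nu(\pi)$. For $v\in\R^n$ we have
\begin{gather}
\nabla e^\nu_\omega(y)=y-x^\nu(\omega+y),\qquad -\tfrac13I\preceq\nabla^2e^\nu_\omega\preceq I,\label{grad}\\
e^\nu_{\omega+v}(y)=e^\nu_\omega(y+v)-\ip v{y+v}+\tfrac12|v|^2.\label{tilt}
\end{gather}
The maximizer $V$ defining $h^\nu_\tau(Y)$ has derivative $\dot Y\mapsto\nu^{-1}\big(V\dot YV-V^2\ip{V^2}{\dot Y}/\tr V^2\big)$. Hence, for $\frac12\le\tau\le2$ and $0<\nu\le1$, the Hessian of $e^\nu_\omega$ has Lipschitz constant $\lesssim\nu^{-2}$.

\begin{lemma}\label{mono}
Let $z,z'$ be states with $|V|,|V'|\le4$. Write $\Delta$ for differences between them, and let $\Psi(z)-\Psi(z')=(\Delta w,\Delta\tau,\Delta B)$. Then
\[
\tfrac34|\Delta x|^2-\ip{\Delta S}{\Delta V}\le\ip{\Delta w}{\Delta x}-\Delta\tau\,\Delta u+\ip{\Delta B}{\Delta V}.
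\]
\end{lemma}
\begin{proof}
With $\Delta C=C(x)-C(x')$, the right side equals
\[
|\Delta x|^2-\ip{\Delta S}{\Delta V}+\ip V{\nabla C(x)\Delta x-\Delta C}+\ip{V'}{\Delta C-\nabla C(x')\Delta x}.
\]
Each of the last two terms is at least $-|\Delta x|^2/8$.
\end{proof}

\begin{definition}
A {\bf frame} $\cF=(\pi_\circ,s)$ consists of a parameter with weight in $[\frac12,2]$ and a {\bf scale} $s>0$. Let $z_\circ=z^{s^2}(\pi_\circ)$ and $A=\nabla C(x_\circ)$. The scaled components of a state are
\[
\hat x=x/s,\qquad \hat S=S_\circ^{-1/2}SS_\circ^{-1/2},\qquad \hat V=V_\circ^{-1/2}VV_\circ^{-1/2}.
\]
Define a linear map from $\R^n\times\bS\times\bS$ onto $\bW$ by
\[
\cT(\xi,X,Y)=\big(s\xi+A^*W,\ \tr W,\ S_\circ^{1/2}YS_\circ^{1/2}\big),\qquad W=V_\circ^{1/2}XV_\circ^{1/2}.
\]
Let $\|v\|_\cF$ be the least norm of a preimage of $v$, and let $\Sigma_\cF=\cT\cT^*$. A parameter $\pi$ is {\bf near} $\cF$ if $\|\pi-\pi_\circ\|_\cF\le\frac14$.
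\end{definition}

Since $S_\circ V_\circ=s^2I$ and $V_\circ\preceq2I$, we have
\[
\ip SV=s^2\ip{\hat S}{\hat V},\qquad |V|\le2|\hat V|,\qquad |\hat S|\le2|S|/s^2,
\]
and $SV=\nu I$ is equivalent to $\hat S\hat V=(\nu/s^2)I$. Taking $X$ to be a multiple of $I$ gives
\begin{equation}\label{euclid}
\|v\|_\cF\le|v|/s\quad(v\in\R^n),\qquad \|v\|_\cF\le K\max\{1,s^{-2}\}\,|v|\quad(v\in\bW).
\end{equation}
Moreover $\lmax(V_\circ)\ge1/(2m)$, so, with $B_\circ$ the shift in $\pi_\circ$,
\begin{equation}\label{Sbound}
\tfrac12s^2I\preceq S_\circ\preceq\big(2ms^2+2|C(x_\circ)+B_\circ|\big)I.
\end{equation}

Suppose in Lemma~\ref{mono} that $\Psi(z)-\Psi(z')=\cT(\xi,X,Y)$ with $|(\xi,X,Y)|\le b$. The terms containing $W$ sum to $\ip W{A\Delta x-\Delta u\,I}$, and $A\Delta x-\Delta u\,I=(A\Delta x-\Delta C)-\Delta S-\Delta B$. Dividing by $s^2$ yields
\begin{equation}\label{star}
\tfrac34|\Delta\hat x|^2-\ip{\Delta\hat S}{\Delta\hat V}\le b\big(|\Delta\hat S|+|\Delta\hat V|+(1+\varrho)|\Delta\hat x|+b\big),
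\end{equation}
where $\varrho=\max\{|\hat x-\hat x_\circ|,|\hat x'-\hat x_\circ|\}$.

\begin{lemma}\label{compare}
Let $\pi$ be near the frame $\cF=(\pi_\circ,s)$.
\begin{itemize}
\item[\rm(a)] If $0<\nu\le s^2$, then $z^\nu(\pi)$ satisfies $|\hat x-\hat x_\circ|^2+\tr\hat S+\tr\hat V\le12m$.
\item[\rm(b)] If $\cF'=(\pi,s')$ is a frame with $s'\le s$, then
$K^{-1}\|\cdot\|_\cF\le\|\cdot\|_{\cF'}\le K(s/s')^2\|\cdot\|_\cF$.
\end{itemize}
\end{lemma}
\begin{proof}
The weight of $\pi$ lies in $[\frac38,\frac52]$, so we may apply \eqref{star} with $z'=z_\circ$ and $b=\frac14$. Here $-\ip{\Delta\hat S}{\Delta\hat V}\ge\tr\hat S+\tr\hat V-2m$, while $|\Delta\hat S|\le\tr\hat S+\sqrt m$, and likewise for $V$. Part (a) follows.

Let $z'$ be the state defining $\cF'$. By (a), $S'\preceq12mS_\circ$ and $V'\preceq12mV_\circ$. Inversion gives $V_\circ\preceq12m(s/s')^2V'$ and $S_\circ\preceq12m(s/s')^2S'$. To pass between the two maps $\cT$, keep $W$ and the shift fixed. The four matrix inequalities control the changes in $X$ and $Y$. The remaining term $(A-\nabla C(x'))^*W$ has norm at most $\sqrt m\,s|W|$ and is absorbed into $\xi$. This proves (b).
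\end{proof}

\section{A search that settles at every scale}\label{sec:search}

An integer $J\ge2$ and a large absolute integer $c_*\ge20$ will be fixed in Section~\ref{sec:halve}. Set
\begin{gather*}
Q=K^{100J},\qquad \mu=Q^{-c_*J},\qquad \delta_j=Q^{-j}\ \ (-1\le j\le J),\qquad \delta_{J+1}=\mu^3,\\
\sigma_j=\frac{\delta_j}{K^{10}},\qquad R_j=K^{40(j+1)}\delta_j,\qquad \theta_j=\frac{Q^{-30}}{K^{2j}},\qquad N_j=\frac{(\delta_j/\delta_{j+1})^2}{K^{24}}.
\end{gather*}
Notice that $R_j\le Q\delta_j/K^{20}$ for $j\le J+1$. We abbreviate $e^\mu_\omega$ to $e_\omega$. Let
\[
\Omega=\{(\tau a,\tau,B):\ 1\le\tau\le\tfrac32,\ |a|\le1/(32L^2),\ |B|\le L\}.
\]
Every $\omega$ within distance $2/K$ of $\Omega$ satisfies
\begin{equation}\label{growth}
|y|/\sqrt K-\sqrt K\le e_\omega(y)\le|y|+\sqrt K\qquad(y\in\R^n).
\end{equation}
For the lower bound, use the growth of $\lmax(C(\cdot))$ and test $h^\mu_\tau$ with $V=\tau\big((1-1/K)vv^T+I/(mK)\big)$, where $v$ is a unit top eigenvector lying in one block.

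Fix $\omega_0$ within distance $1/K$ of $\Omega$, and put $y_0=0$ and $\Sigma_0=\sigma_0^2I$. A \emph{chain} is a list of centers and anchors $(\omega_0,y_0),\dots,(\omega_j,y_j)$ with $j\le J+1$ and
\[
\|\omega_{i+1}-\omega_i\|_{\Sigma_i}\le K,\qquad|y_{i+1}-y_i|\le3R_i\qquad(i<j).
\]
Here $\|v\|_\Sigma=|\Sigma^{-1/2}v|$, and the chain determines the covariances by
\[
\cF_i=(\omega_i+y_i,\ \delta_{i-1}),\qquad \Sigma_{i+1}=\sigma_{i+1}^2P+\theta_i^2\Sigma_{\cF_i}\quad(i<J),\qquad\Sigma_{J+1}=0.
\]
Write $\cE_i=\{\omega:\|\omega-\omega_i\|_{\Sigma_i}\le2K\}$ and $\cB_i=\{y:|y-y_i|\le10R_i\}$, with $\cB_{-1}=\R^n$.

\begin{lemma}\label{chain}
Along a chain, the sets $\cE_j$ and $\cB_j$ decrease with $j$. At each level $j\le J$:
\begin{itemize}
\item[\rm(a)] every point of $\cE_j+\cB_j$ is near $\cF_j$, and $\Sigma_{j+1}\preceq\Sigma_j/4$;
\item[\rm(b)] $|\nabla e_{\omega'}(y)-\nabla e_{\omega''}(y)|\le\delta_j/K$ for all $\omega',\omega''\in\cE_j$ and $y\in\cB_{j-1}$.
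\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $j$. The inclusions follow from $\Sigma_j\preceq\Sigma_{j-1}/4$ and the definition of a chain. In particular, all points of $\cE_j$ lie within $2/K$ of $\Omega$.

Let $\|v\|_{\Sigma_j}\le4K$. We claim that $v$ has norm at most $\frac18$ in every frame $(\pi,s)$ with $\pi\in\cE_j+\cB_{j-1}$ and $\delta_j/K^2\le s\le\delta_{j-1}$. For $j=0$ this follows from \eqref{euclid}. For $j\ge1$, write $v=v_1+v_2$ with $v_1\in\R^n$, $|v_1|\le4K\sigma_j$ and $\|v_2\|_{\cF_{j-1}}\le4K\theta_{j-1}$. Since $\pi$ is near $\cF_{j-1}$, Lemma~\ref{compare}(b) bounds the norm by $4K^{-7}+4K^6Q^{-26}$, proving the claim.

The claim for the frame $\cF_j$, together with $10R_j/\delta_{j-1}\le\frac18$, gives the first part of (a). For (b), apply the claim and Lemma~\ref{compare}(a) in the frame $(\omega'+y,\delta_j/K^2)$, and use \eqref{grad}. Finally, Lemma~\ref{compare}(b) gives $\Sigma_{\cF_j}\preceq K^2\Sigma_{\cF_{j-1}}$ for $j\ge1$, and \eqref{Sbound} gives $\Sigma_{\cF_0}\preceq K^2Q^4I$. In both cases $\Sigma_{j+1}\preceq\Sigma_j/4$.
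\end{proof}

The following recursive procedure receives a chain up to level $j$ and a \emph{target} parameter $\omega$. Before passing the target to the next level, it rehearses that level on simulated targets.

\medskip
\noindent{\bf Search$(j)$, for $j\le J$.}
\begin{enumerate}
\item Let $g_1\sim\cN(0,\Sigma_j-\Sigma_{j+1})$ and $g_2\sim\cN(0,\Sigma_{j+1})$ be independent. Draw $\omega'$ from the conditional law of $\omega_j+g_1$ given $\omega_j+g_1+g_2=\omega$.
\item Draw $T$ uniformly from $\{0,\dots,N_j-1\}$, and a random walk $0=v_0,v_1,\dots$ in $\R^n$ with increments $\cN(0,\delta_{j+1}^2I)$. Put $\bar\omega=\omega'-v_T$. Start a \emph{pool} containing only $y_j$.
\item For $t=0,\dots,T$, let $w_t$ minimize $G_t(w)=e_{\bar\omega}(w)-\ip{v_t}w$ over the pool. If $|v_t|\le\sigma_j$ and $\|\bar\omega+v_t-\omega_j\|_{\Sigma_j}\le K$, call Search$(j+1)$ with
\[
\omega_{j+1}=\bar\omega+v_t,\qquad y_{j+1}=w_t-v_t.
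\]
The target is a fresh sample from $\cN(\omega_{j+1},\Sigma_{j+1})$ if $t<T$, and is $\omega$ if $t=T$. If the call returns a point $x$, put $w'_t=x+v_t$, and admit $w'_t$ to the pool provided that
\[
|w'_t-y_j|\le2R_j\quad\text{and}\quad e_{\bar\omega}(w_t')\ge e_{\bar\omega}(y_j)-2R_j\delta_j.
\]
\item Return the result of the call at $t=T$. Fail if that call failed or was not made.
\end{enumerate}

\noindent{\bf Search$(J+1)$.}
Here $\omega=\omega_{J+1}$. Starting from $x=y_{J+1}$, repeat $x\leftarrow x^\mu(\omega+x)$ until $|\nabla e_\omega(x)|\le\delta_{J+1}/4$. If $\nabla^2e_\omega(x)\succeq I/Q$, return $x$. Otherwise return $x+2R_{J+1}v$, where $v$ is a unit eigenvector for the least eigenvalue, with $\ip v{x-y_{J+1}}\ge0$.

\medskip
The chain that accompanies the original target is called the \emph{main branch}.

\begin{proposition}\label{settle}
Run Search$(0)$ with target $\omega\sim\cN(\omega_0,\Sigma_0)$.
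\begin{itemize}
\item[\rm(a)] The run takes at most $\mu^{-c}$ basic steps.
\item[\rm(b)] Given the main branch up to level $j$, the law of $\omega$ is $\cN(\omega_j,\Sigma_j)$.
\item[\rm(c)] With probability at least $1-4(J+1)/K$, the run returns a point within $Q\mu^3$ of a critical point $x^*$ of $e_\omega$ such that $\nabla^2e_\omega(x^*)\succeq I/(2Q)$ and, along the main branch,
\[
\omega\in\cE_j,\qquad|x^*-y_j|\le2R_j\qquad(0\le j\le J).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Each level is called at most $\prod_jN_j\le\mu^{-6}$ times. Each iteration at the last level is a gradient step that decreases $e_\omega$ by at least $\mu^6/32$. Thus \eqref{growth} gives (a). Before its final subcall, Search$(j)$ uses $\omega$ only through $\omega'$, which gives (b) by induction. We prove (c) in three steps.

\emph{Step 1: approximate descent.}
At the last level, Taylor's formula shows that the returned point $x$ satisfies
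\begin{equation}\label{bottom}
e_\omega(x)-e_\omega(y_{J+1})\le\delta_{J+1}\min\{R_{J+1},|x-y_{J+1}|\},\qquad|\nabla e_\omega(x)|\le\delta_J/K.
\end{equation}
Now consider any call at level $j\le J$, with target $\omega$, that returns a point $x$. Follow the chain accompanying that target. At each level $i\ge j$ the pool contains $y_i$, so \eqref{tilt} gives $e_{\omega_{i+1}}(y_{i+1})\le e_{\omega_{i+1}}(y_i-v_T)$. Lemma~\ref{chain}(b), \eqref{grad} and \eqref{bottom} then give
\[
e_\omega(y_{i+1})\le e_\omega(y_i)+2R_i\delta_i/K+\sigma_i\big(|x-y_i|+\delta_i\big).
\]
Summing, we obtain
\begin{equation}\label{descent}
e_\omega(x)\le e_\omega(y_j)+(4\delta_j/K)\big(R_j+|x-y_j|\big).
\end{equation}
Call a point $x$ \emph{settled at level $j$} if
\[
|x-y_j|\le R_j\quad\text{and}\quad e_{\omega_j}(x)\ge e_{\omega_j}(y_j)-R_j\delta_j.
\]
By \eqref{growth} and \eqref{descent}, any point returned by Search$(0)$ is settled at level $0$.

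\emph{Step 2: an unsettled point gives a decrease or a tie.}
In a call at level $j\le J$, put $D_t=G_t(w'_t)-G_t(w_t)$. Call time $t$ \emph{eventful} if $w'_t$ is admitted and either
\[
D_t\le-R_{j+1}\delta_{j+1},\qquad\text{or}\qquad|w'_t-w_t|\ge R_{j+1}\ \text{ and }\ D_t\le\delta_{j+1}|w'_t-w_t|.
\]
We claim that $t$ is eventful whenever the point $x$ returned at time $t$ is settled at level $j$ but not at level $j+1$.

By Lemma~\ref{chain}(b) and \eqref{bottom}, we have $|\nabla e_{\bar\omega}(x)|\le\delta_j$ and $e_{\bar\omega}(x)\ge e_{\bar\omega}(y_j)-(1+1/K)R_j\delta_j$. Since $|v_t|\le\sigma_j$, the point $w'_t$ is admitted. By \eqref{tilt},
\[
D_t=e_{\omega_{j+1}}(x)-e_{\omega_{j+1}}(y_{j+1}),\qquad w'_t-w_t=x-y_{j+1}.
\]
If the first alternative fails, then $|x-y_{j+1}|>R_{j+1}$. For $j=J$, the second alternative follows from \eqref{bottom}. For $j<J$, it follows from \eqref{descent} and Lemma~\ref{chain}(b) at level $j+1$, because both $x$ and $y_{j+1}$ lie in $\cB_j$.

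\emph{Step 3: eventful times are rare.}
Consider first an ideal experiment. In it, $\bar\omega\sim\cN(\omega_j,\Sigma_j-\Sigma_{j+1})$ is independent of $T$ and the walk, and the loop runs for all $t<N_j$ with fresh targets. Put $M_t=G_t(w_t)-G_t(y_j)$ and $\xi=v_{t+1}-v_t$. Then
\[
M_{t+1}\le M_t-\ip\xi{w_t-y_j}-\big(\ip\xi{w'_t-w_t}-D_t\big)_+,
\]
where the last term is omitted unless $w'_t$ is admitted. The increment $\xi$ is independent of the past. A standard normal $Z$ has $\E(Z-1)_+>1/13$, so at an eventful time the conditional expected decrease is at least $R_{j+1}\delta_{j+1}/13$. At other times it is nonnegative.

We have $M_0=0$ and $M_{N_j}\ge-2R_j\delta_j-2R_j|v_{N_j}|$, while $\E|v_t|\le\sigma_j/K$ for $t\le N_j$. Hence $T$ is eventful with probability at most
\[
\frac{39R_j\delta_j}{N_jR_{j+1}\delta_{j+1}}\le\frac1K.
\]

On the main branch, part (b) shows that the final target has the same conditional law as a fresh one. The only difference from the ideal experiment is that, given $T$ and the walk, the law of $\bar\omega$ is translated by $-v_T$. Since $\Sigma_j-\Sigma_{j+1}\succeq\frac34\sigma_j^2P$, the total variation distance between the experiments is at most $\E|v_T|/\sigma_j\le1/K$. Also, by Markov's inequality, the call at $t=T$ is omitted with probability at most $2/K$.

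With the stated probability, therefore, the run returns a point settled at every level. At level $J+1$ this excludes the eigenvector step. The returned point thus has gradient at most $\mu^3/4$ and Hessian at least $I/Q$. As the Hessian has Lipschitz constant $\lesssim\mu^{-2}$, the required point $x^*$ exists once $c_*$ is large.
\end{proof}

\section{Measuring degeneracy}\label{sec:deg}

In this section we fix a frame $\cF$ with scale $s\le1$. A state is \emph{central} if it equals $z^\nu(\pi)$ for some $\pi$ near $\cF$ and some $\nu\in(0,s^2]$. We give $\bW$ the norm $\|\cdot\|_\cF$, and give states the Euclidean norm
\[
\|z\|^2=|\hat x|^2+|\hat S|^2+|\hat V|^2+\big|S_\circ^{-1/2}(uI-Ax)S_\circ^{-1/2}\big|^2.
\]
With $X\circ Y=(XY+YX)/2$, define
\[
\Theta(z)=\big(\Psi(z),\ \hat S\circ\hat V\big).
\]
The domain and range of $\Theta$ both have dimension $n+1+2d$.

\begin{definition}
The {\bf degeneracy} $\deg_\eps(z)$ of a central state, in the frame $\cF$, is the number of singular values of $D\Theta(z)$ that are less than $\eps$.
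\end{definition}

For a direction $\dot z$, the symbols $\dot x,\dot S,\dot V$ always denote its \emph{scaled} components. Central states satisfy $\|z-z_\circ\|\lesssim1$, by Lemma~\ref{compare}(a) and the last component of $\Psi$. Whenever $\|z-z_\circ\|\lesssim1$, direct differentiation gives
\begin{equation}\label{second}
\|D\Theta(z)\|\lesssim1,\qquad\|D^2\Psi(z)[\dot z,\dot z']\|\lesssim|\dot x|\,\|\dot z'\|+|\dot x'|\,\|\dot z\|.
\end{equation}
(For the first bound, take $X=\dot V$ in the definition of $\cT$. For the second, take $X=0$.) At a central state, the infinitesimal form of \eqref{star} is
\begin{equation}\label{inf}
\tfrac34|\dot x|^2-\ip{\dot S}{\dot V}\lesssim\|D\Psi(z)\dot z\|\,\|\dot z\|.
\end{equation}
The last component of $D\Psi$ also shows that $\|\dot z\|\lesssim|\dot x|+|\dot S|+|\dot V|+\|D\Psi(z)\dot z\|$. Together these give
\begin{equation}\label{minty}
\|\dot z\|\lesssim\|D\Psi(z)\dot z\|+|\dot S+\dot V|.
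\end{equation}
Consequently $D\Psi(z)$ has a right inverse of norm $\lesssim1$, and $\deg_\eps(z)\le d$ when $\eps\le K^{-c}$.

At a central state, $\hat S$ and $\hat V$ commute. A common eigenbasis yields an orthonormal basis of $\bS$, indexed by pairs $\iota=(i,j)$ with $i\le j$ in one block. In this basis the operators $\alpha=\hat V\circ{}$ and $\beta=\hat S\circ{}$ are diagonal, with entries
\[
\alpha_\iota=\tfrac12(\hat V_{ii}+\hat V_{jj}),\qquad\beta_\iota=\tfrac12(\hat S_{ii}+\hat S_{jj})
\]
in $(0,12m]$. We have $D\Theta(z)\dot z=(D\Psi(z)\dot z,\ \alpha\dot S+\beta\dot V)$.

We need three properties of degeneracy. The first is that enlarging the slack and the multiplier cannot increase it much.

\begin{lemma}\label{order}
Let $\chi,\eps\in(0,1]$ and $\eps'=(\chi\eps/K^c)^4$, with $c$ large. If central states $z,z_1$ satisfy $S\succeq\chi S_1$, $V\succeq\chi V_1$ and $|\hat x-\hat x_1|\le\eps'$, then $\deg_{\eps'}(z)\le2\deg_\eps(z_1)$.
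\end{lemma}
\begin{proof}
Let $k=\deg_\eps(z_1)$, and let $\alpha_1,\beta_1$ be the operators at $z_1$, so that $\alpha\succeq\chi\alpha_1$ and $\beta\succeq\chi\beta_1$. Eigenvalues of $\alpha_1+\beta_1$ below $\eps$ give orthogonal rows of $D\Theta(z_1)$ of norm below $\eps$, so there are at most $k$ of them. Hence at most $k$ indices at $z$ are \emph{weak}, in the sense that $\alpha_\iota+\beta_\iota<\sqrt{\eps'}$.

Consider a unit direction with $\|D\Theta(z)\dot z\|<\eps'$ and $\dot S_\iota=0$ for all weak $\iota$. Put $r=\alpha\dot S+\beta\dot V$. If $\iota$ is not weak and $\alpha_\iota\ge\beta_\iota$, then
\[
\dot S_\iota\dot V_\iota\le-(\beta_\iota/\alpha_\iota)\dot V_\iota^2+2|r_\iota\dot V_\iota|/\sqrt{\eps'},\qquad
\alpha_\iota\dot S_\iota^2\le2\beta_\iota\dot V_\iota^2+4r_\iota^2/\sqrt{\eps'}.
\]
Symmetric inequalities hold if $\alpha_\iota<\beta_\iota$. Summing and using \eqref{inf}, we get
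\[
|\dot x|^2+\ip{\dot S}{\alpha\dot S}+\ip{\dot V}{\beta\dot V}\lesssim\sqrt{\eps'}.
\]
Thus $|\alpha_1\dot S+\beta_1\dot V|\lesssim(\eps')^{1/4}/\sqrt\chi$. By \eqref{second}, also $\|D\Psi(z_1)\dot z\|\lesssim(\eps')^{1/4}$. So $\|D\Theta(z_1)\dot z\|<\eps$. This proves $\deg_{\eps'}(z)-k\le k$.
\end{proof}

The second property is an exponential tail bound for a random proximal subproblem. We write $\gamma_\Sigma$ for the density of $\cN(0,\Sigma)$. In dimension $D$, the inequality $|v+v'|^2\le(1+1/D)|v|^2+(1+D)|v'|^2$ gives
\begin{equation}\label{gauss}
\gamma_\Sigma(v)\le3\,\gamma_{(1+1/D)\Sigma}(v+v')\qquad\text{whenever }\|v'\|_\Sigma\le D^{-1/2}.
\end{equation}

\begin{lemma}\label{tail}
Suppose $\exp(-K)\le\mu\le s^2$ and $\theta,\eps\in(0,1]$. Let $\pi$ be Gaussian, with any mean and with covariance at least $\theta^2\Sigma_\cF$. Then, for integers $k\ge1$,
\[
\Pr\big\{\pi\text{ is near }\cF\text{ and }\deg_\eps(z^\mu(\pi))\ge k\big\}\le6\big(K^c\sqrt\eps/\theta\big)^{k/2}.
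\]
\end{lemma}
\begin{proof}
We may assume $K^c\sqrt\eps<\theta$. We construct an injective map that moves parameters very little but greatly expands volume at degenerate states.

Parametrize the states with $S,V\succ0$ and $SV=\mu I$ by $(x,u,\zeta)$, where $\zeta=\hat V-\hat S$. Thus $\hat V=\psi(\zeta)$ and $\hat S=\psi(-\zeta)$, with $\psi(\lambda)=\frac12\big(\lambda+\sqrt{\lambda^2+4\mu/s^2}\big)$. Let $\Psi_t(x,u,\zeta)$ be the value of $\Psi$ after the replacements
\[
\hat V\to\hat V+t\log\hat V,\qquad\hat S\to\hat S-t\log\hat V.
\]
Take $t=\theta/K^4$, and let $U$ be the set where $\Psi_0$ is near $\cF$. On $U$ we have $|\log\hat V|\le K^2$, and hence $\|\Psi_t-\Psi_0\|_\cF\le\theta/K$.

Both $\Psi_0$ and $\Psi_t$ are injective on $U$. To see this, write the new $\hat V$ and $\hat S$ as $f_1(\zeta)$ and $f_2(\zeta)$, with $f_1$ strictly increasing and $f_2$ strictly decreasing. For matrices $\zeta\ne\zeta'$ with eigenpairs $(\lambda_i,q_i)$ and $(\lambda'_j,q'_j)$,
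\[
\ip{f_1(\zeta)-f_1(\zeta')}{f_2(\zeta)-f_2(\zeta')}=\sum_{i,j}\big(f_1(\lambda_i)-f_1(\lambda'_j)\big)\big(f_2(\lambda_i)-f_2(\lambda_j')\big)\ip{q_i}{q'_j}^2<0.
\]
By Lemma~\ref{mono}, equal images force equal $\zeta$ and $x$, and then equal $u$. Changing variables and using \eqref{gauss}, we obtain
\begin{equation}\label{ratio}
\E\Big[\mathbf 1_U\,\frac{|\det D\Psi_t|}{|\det D\Psi_0|}\Big]\le3,
\end{equation}
where the integrand is evaluated at $z^\mu(\pi)$.

Fix a state $z$ in $U$. For positive diagonal operators $\alpha',\beta'$, let
\[
M(\alpha',\beta')\dot z=\big(D\Psi(z)\dot z,\ \alpha'\dot S+\beta'\dot V\big),\qquad f(\alpha',\beta')=|\det M(\alpha',\beta')|.
\]
Up to a constant factor, $f$ is also the absolute determinant of $D\Psi(z)$ after the substitution $(\dot S,\dot V)=(-\beta'\dot\zeta,\alpha'\dot\zeta)$. Taking a Schur complement shows that $f$ is proportional to
\begin{equation}\label{schur}
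\det\beta'\cdot\det\big(\Diag(I+H,0)+s^2\mathcal A^*\alpha'(\beta')^{-1}\mathcal A\big),
\end{equation}
where $H=\nabla^2\ip VC(x)$ and $\mathcal A(\xi,\upsilon)=S_\circ^{-1/2}(\nabla C(x)\xi-\upsilon I)S_\circ^{-1/2}$. Thus $f$ is positive, and it is linear in each pair $(\alpha'_\iota,\beta'_\iota)$ with nonnegative coefficients. Replacing $V$ by its new value changes $H$ by at most $K^{-2}$, which reduces \eqref{schur} by at most a factor of two.

The derivative of a spectral function is diagonal in our basis, with divided differences as entries. For $\hat V$ and $-\hat S$ these entries are $\alpha_\iota/(\alpha_\iota+\beta_\iota)$ and $\beta_\iota/(\alpha_\iota+\beta_\iota)$. For $\log\hat V$ they are at least $1/(2\alpha_\iota+2\beta_\iota)$, because $(\log\psi)'(\lambda)=1/(\psi(\lambda)+\psi(-\lambda))$. The ratio in \eqref{ratio} is therefore at least half of
\[
\Lambda=f(\alpha+t/2,\ \beta+t/2)\big/f(\alpha,\beta).
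\]
It remains to show that $\deg_\eps(z)\ge k$ implies $\Lambda\ge(\theta/(K^c\sqrt\eps))^{k/2}$.

If at least $k/2$ indices have $\alpha_\iota+\beta_\iota\le\sqrt\eps$, this follows from homogeneity and monotonicity of $f$ in each pair. Otherwise, divide each pair $(\alpha_\iota,\beta_\iota)$ by its larger entry, and call the resulting matrix $M$. Within the span of $k$ right singular vectors of $D\Theta(z)$ with singular values below $\eps$, require the rows with $\alpha_\iota+\beta_\iota\le\sqrt\eps$ to vanish. Then move into $\ker D\Psi(z)$ using the bounded right inverse. This gives a subspace of $\ker D\Psi(z)$, of dimension at least $k/2$, on which $\|M\dot z\|\lesssim\sqrt\eps\,\|\dot z\|$.

For $v\in\bS$, let $\dot z=M^{-1}(0,v)$. Define $(Zv)_\iota=\dot V_\iota$ if $\alpha_\iota\ge\beta_\iota$, and $(Zv)_\iota=\dot S_\iota$ otherwise. By \eqref{inf} and \eqref{minty},
\[
\ip v{Zv}\ge\ip{\dot S}{\dot V}\ge0,\qquad\|\dot z\|\lesssim|v|+|Zv|.
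\]
Hence at least $k/2$ singular values $s_i(Z)$ exceed $1/(K^c\sqrt\eps)$. Increasing only the smaller entry of each normalized pair, by $t'=t/(24m)$, shows that
\[
\Lambda\ge|\det(I+t'Z)|\ge\prod_i\big(1+t'^2s_i(Z)^2\big)^{1/2}.
\]
The last inequality uses $Z+Z^*\succeq0$. The required bound follows.
\end{proof}

The third property is that states of low degeneracy are described by few affine models. It is essential that their number does not depend on $\eps$. We use the Warren-type bound that $N\ge D\ge2$ real polynomials of degree at most $g$ in $D$ variables realize at most $(50gN/D)^D$ patterns of signs in $\{-,0,+\}$ \cite[Theorem~6.2.1]{Mat}.

\begin{lemma}\label{models}
Let $\kappa,\eps\in(0,1/K]$ and $1\le k\le2d$. Let $0<r\le(\kappa\eps)^cs$, with $c$ large, and $0<\nu\le r^2$. Suppose $\pi_1+w$ is near $\cF$ for all $w\in\R^n$ with $|w|\le r$. Put
\[
q(w)=x^\nu(\pi_1+w),\qquad W=\{w:|w|\le r,\ \deg_\eps(z^\nu(\pi_1+w))\le k\}.
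\]
There is a family of at most $\kappa^{-ck}$ affine maps, whose linear parts are values of $Dq$, with the following property. For each $w\in W$, some member $\ell$ satisfies $|q(w)-\ell(w)|\le\kappa r$, and $Dq(w)-D\ell$ has at most $2k$ singular values exceeding $\kappa$.
\end{lemma}
\begin{proof}
Put $\varrho=r/s$. Fix $w_1\in W$, with state $z_1$, and consider any $w\in W$, with state $z$.

\emph{Step 1: reduction to $k$ variables.}
Lemma~\ref{mono} gives
\[
|\hat x-\hat x_1|^2+\ip{\hat S}{\hat V_1}+\ip{\hat S_1}{\hat V}\lesssim\varrho^2.
\]
All four matrices are positive semidefinite and of norm $\lesssim1$, so $(\hat S-\hat S_1)\circ(\hat V-\hat V_1)=O_K(\varrho)$. Taylor's formula and \eqref{second} now give $D\Theta(z_1)(z-z_1)=O_K(\varrho)$. Hence
\[
z=z_1+t+O_K(\varrho/\eps)
\]
for some $t$ in a fixed $k$-dimensional subspace, spanned by right singular vectors of $D\Theta(z_1)$.

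\emph{Step 2: a rational model.}
Define $\tilde\Theta$ by replacing $C$ with its quadratic Taylor polynomial at $x_1$. It is a quadratic map, and at $z$ its value and derivative differ from those of $\Theta$ by $O_K(\varrho^2)$ and $O_K(\varrho)$. Put $M_t=D\tilde\Theta(z_1+t)$. Then $M_t=D\Theta(z)+O_K(\varrho/\eps)$, and
\[
M_t(z-z_1-t)=\big(\pi_1+w,\ \nu I/s^2\big)-\tilde\Theta(z_1+t)+O_K(\varrho^2/\eps^2).
\]
Fix an orthonormal basis of the state space. Take $k$ right singular vectors of $D\Theta(z)$ for its smallest singular values, and choose a set $\mathcal I$ of $k$ coordinates giving their largest minor in absolute value. Cramer's rule shows that $\|v\|\lesssim|v_{\mathcal I}|$ on their span. Therefore
\[
\|v\|\lesssim\big(\|M_tv\|+|v_{\mathcal I}|\big)/\eps\qquad\text{for all }v,
\]
and the same holds with $D\Theta(z)$ in place of $M_t$.

Put $t'=(z-z_1-t)_{\mathcal I}$. Applying the pseudoinverse of $v\mapsto(M_tv,v_{\mathcal I})$, and taking $x$-components, gives
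\[
q(w)-q(w_1)=Gw+g+O_K(r\varrho/\eps^3).
\]
For fixed $\mathcal I$, the matrix $G$ and vector $g$ are rational functions of $(t,t')\in\R^{2k}$ of degree $\lesssim1$. The derivative $\dot z$ of $z$ in a direction $v\in\R^n$ solves $D\Theta(z)\dot z=(v,0)$. So the same pseudoinverse gives
\[
Dq(w)v=Gv+O_K(|v|\varrho/\eps^3)
\]
on the subspace where $\dot z_{\mathcal I}=0$, which has codimension at most $k$.

\emph{Step 3: counting.}
The matrix $G$ may be large, so we use the orthogonal projector $\Pi$ of $\R^{2n}$ whose kernel is the graph of $G$. With $\kappa_1=\kappa/K$, Step 2 gives
\[
\big|\Pi\big(w,q(w)-q(w_1)\big)-\Pi(0,g)\big|\le\kappa_1r,\qquad\big|\Pi\big(v,Dq(w)v\big)\big|\le\kappa_1|v|,
\]
the latter on a subspace of codimension at most $k$. Since $q$ is $\frac43$-Lipschitz, the entries of $\Pi$ and $\Pi(0,g)/r$ are bounded by $5$. They are again rational of degree $\lesssim1$. Label $w$ by $\mathcal I$ and by these entries rounded to multiples of $\kappa_1/K$. For each $\mathcal I$, the label is determined by the signs of $\lesssim1/\kappa$ polynomials of degree $\lesssim1$ in $2k$ variables. So at most $\kappa^{-ck}$ labels occur.

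For each label choose a representative $w_2$, with projector $\Pi_2$, and define $E(v,x)=x-Dq(w_2)v$. On a subspace of $\ker\Pi_2$ of codimension at most $k$, the map $E$ has norm at most $c\kappa_1$. Thus there is a subspace $U\subset\R^n$ of dimension at most $k$ with
\[
\dist(E\xi,U)\le c\big(\kappa_1|\xi|+|\Pi_2\xi|\big)\qquad(\xi\in\R^{2n}).
\]
Let $w$ have the same label. Taking $\xi=(v,Dq(w)v)$ shows that $Dq(w)-Dq(w_2)$ has at most $2k$ singular values above $\kappa$. Taking $\xi=(w-w_2,q(w)-q(w_2))$ shows that $q(w)-q(w_2)-Dq(w_2)(w-w_2)$ lies within $\kappa r/2$ of the ball of radius $6r$ in $U$. This ball has a $(\kappa r/2)$-net with at most $(c/\kappa)^k$ points. Adding those points to the tangent map at $w_2$ gives the required affine maps.
\end{proof}

\section{Identifying activity by repeated halving}\label{sec:halve}

We return to the notation of Section~\ref{sec:search}. The next result concerns \emph{all} critical points near an anchor, so it does not matter how the search chooses among them.

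\begin{proposition}\label{halving}
There are absolute positive integers $c_1,c_2$ for which the following holds with $\eps=Q^{-c_1}$. Fix a chain up to level $j\le J$, with $i=j-1-c_2\ge1$, and fix $1\le k\le d$. Let $\omega\sim\cN(\omega_j,\Sigma_j)$. With probability at least $1-3/K$, no critical point $x$ of $e_\omega$ with $|x-y_j|\le2R_j$ has a state $z^\mu(\omega+x)$ satisfying
\begin{equation}\label{bad}
\deg_\eps\le k\ \text{ in the frame }\cF_i\qquad\text{and}\qquad\deg_\eps>k/2\ \text{ in the frame }\cF_{j-1}.
\end{equation}
\end{proposition}
\begin{proof}
Write $\cF=\cF_{j-1}$, whose scale is $Q^2\delta_j$, and put
\[
\theta=\theta_{j-1},\qquad r=3R_j,\qquad\kappa=Q^{-10},\qquad\phi=\sigma_j/r\in[1/Q,1].
\]
Decompose $\omega=\omega_j+g+\eta$, with independent $g\sim\cN(0,\sigma_j^2I)$ in $\R^n$ and $\eta\sim\cN(0,\theta^2\Sigma_\cF)$. Except with probability $2/K$, we have $|g|\le K\sigma_j$ and $\|\eta\|_\cF\le K\theta$. For $|w|\le r$ and $\|\eta\|_\cF\le K\theta$, define
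\[
\pi(w,\eta)=\omega_j+\eta+y_j+w,\qquad\Phi_\eta(w)=y_j+w-x^\mu(\pi(w,\eta)).
\]
By Lemma~\ref{chain}, $\pi(w,\eta)$ is near both frames. Let $Z_\eta$ be the set of such $w$ for which $z^\mu(\pi(w,\eta))$ satisfies \eqref{bad}, and let $Z_\eta$ be empty if $\|\eta\|_\cF>K\theta$.

If $|g|\le K\sigma_j$ and $\|\eta\|_\cF\le K\theta$, an offending critical point $x$ gives $w=g+x-y_j\in Z_\eta$ with $\Phi_\eta(w)=g$. By the area formula, it suffices to prove
\begin{equation}\label{area}
\E_\eta\int_{Z_\eta}|\det D\Phi_\eta(w)|\;\gamma_{\sigma_j^2I}(\Phi_\eta(w))\,dw\le1/K.
\end{equation}
We may assume that some $Z_{\eta_1}$ contains a point; call its state $z_1$.

\emph{Step 1: two families of models.}
The ratio of the scales of $\cF$ and $\cF_i$ is $Q^{-c_2}$. Take $c_2$ large in terms of $c_1$. For each $\eta$, Lemma~\ref{models} in the frame $\cF_i$ then gives a family $\cL_\eta$ of at most $Q^{ck}$ affine models for the values and derivatives of $\Phi_\eta$ on $Z_\eta$.

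We also need models that do not depend on $\eta$. Put $s_0=\kappa r/K$ and
\[
\Phi_*(w)=y_j+w-x^{s_0^2}(\pi(w,\eta_1)).
\]
In the frame $(\pi(w,\eta_1),s_0)$, Lemma~\ref{compare}(b) bounds the norm of $\eta-\eta_1$ by $2K^4Q^{24}\theta\le\frac14$. So Lemma~\ref{compare}(a) gives $|\Phi_\eta(w)-\Phi_*(w)|\le\kappa r$.

Next apply Lemma~\ref{compare}(a) in the frame $\cF$ to $z_1$ and to $z=z^{s_0^2}(\pi(w,\eta_1))$. Since $SV=s_0^2I$, the upper bounds on $S$ and $V$ also give lower bounds, and we find
\[
S\succeq Q^{-25}S_1,\qquad V\succeq Q^{-25}V_1,\qquad|x-x_1|\le KQ^2\delta_j.
\]
By Lemma~\ref{order} with $\chi=Q^{-25}$, we have $\deg_{\eps'}(z)\le2k$ in $\cF_i$ for \emph{every} $|w|\le r$. Applying Lemma~\ref{models} to $\Phi_*$ yields one family $\cL_*$, of at most $Q^{ck}$ affine maps, such that each $\Phi_\eta(w)$ lies within $2\kappa r$ of $\ell_*(w)$ for some $\ell_*\in\cL_*$.

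By \eqref{grad}, all linear parts have norm at most one. Fix $c_3\ge1$ with $|\cL_\eta|\,|\cL_*|\le Q^{c_3k}$ for all $\eta$. This constant is independent of $c_1$ and $c_2$.

\emph{Step 2: comparison with Gaussian densities.}
Let $\tilde\sigma^2=(1+1/n)\sigma_j^2$. For $\ell_*\in\cL_*$ with linear part $G$, let $\varphi_{\ell_*}$ be the probability density proportional to
\[
\exp\Big(-\frac{|\ell_*(w)|^2}{2\tilde\sigma^2}-\frac{|w|^2}{2r^2}\Big).
\]
It is Gaussian, with covariance at least $\frac12\sigma_j^2I$. Put $\tilde G=(G^*G+\phi^2I)^{1/2}$. Since the exponent is nonpositive, computing the normalizing constant gives
\[
\det\tilde G\cdot\gamma_{\tilde\sigma^2I}(\ell_*(w))\le2\varphi_{\ell_*}(w)\qquad(|w|\le r).
\]

Take $w\in Z_\eta$, with models $\ell\in\cL_\eta$ and $\ell_*\in\cL_*$. Let $l$ be the number of singular values of $D\ell-G$ above $\phi/(2n)$. Then $D\Phi_\eta(w)-G$ has at most $2k+l$ singular values above $\phi/n$. So $D\Phi_\eta(w)\tilde G^{-1}$ has at most $2k+l$ singular values above $1+1/n$, and none above $Q$. Using \eqref{gauss}, we see that the integrand in \eqref{area} is at most
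\begin{equation}\label{dom}
18\,Q^{2k+l}\varphi_{\ell_*}(w).
\end{equation}

\emph{Step 3: summation.}
The two models satisfy $|\ell(w)-\ell_*(w)|\le3\kappa r$. This confines $l$ orthonormal coordinates of $w$ to intervals of length $12n\kappa r/\phi$. The $\varphi_{\ell_*}$-probability of that event is at most $(12n\kappa/\phi^2)^l\le Q^{-7l}$. For each $\eta$, the pairs of models with $l\ge c_3k$ therefore contribute at most $18\,Q^{(2-5c_3)k}\le1/(2K)$ to the integral.

By \eqref{dom}, the remaining pairs contribute at most
\[
18\,Q^{(2+c_3)k}\sum_{\ell_*\in\cL_*}\E_\eta\int_{Z_\eta}\varphi_{\ell_*}(w)\,dw
\]
to \eqref{area}. If $w$ has density $\varphi_{\ell_*}$ and is independent of $\eta$, then $\pi(w,\eta)$ is Gaussian with covariance at least $\theta^2\Sigma_\cF$. Since $\theta\ge Q^{-31}$, Lemma~\ref{tail} bounds the last expression by
\[
108\,Q^{(2+2c_3)k}\big(K^cQ^{31}\sqrt\eps\big)^{k/4}.
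\]
This is at most $1/(2K)$ when $c_1$ is large. We choose $c_1$ in this way, and then choose $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Set $J=2+c_2(1+\lfloor\log_2d\rfloor)$. Then $Q=K^{O(\log2m)}$ and $1/\mu=K^{O(\log^22m)}$. In particular $\mu\ge\exp(-K)$, as Lemma~\ref{tail} requires.

\emph{The algorithm.}
Given $(a,B)$ satisfying the size conditions, draw $\tau$ from the symmetric triangular density on $[1,\frac32]$ and put $\omega=(\tau a,\tau,B)$. This parameter corresponds to the objective $\tau F$. Draw $\zeta\sim\cN(0,\Sigma_0)$, put $\omega_0=\omega-\zeta$, and run Search$(0)$ with target $\omega$, provided that $\omega_0$ is within $1/K$ of $\Omega$. Call the result $x_0$. The work bound is Proposition~\ref{settle}(a).

The density of $(\tau a,\tau,B)$ has a gradient of $L^1$ norm at most $K$, by direct differentiation. So the law of $(\omega_0,\zeta)$ is within $K\,\E|\zeta|\le1/K$, in total variation, of a law under which $\zeta$ is independent of $\omega_0$. Also $|\zeta|\le1/K$ except with probability $1/K$. At a cost of $2/K$ in probability, we may thus assume that $\omega_0$ is fixed within $1/K$ of $\Omega$ and that $\omega\sim\cN(\omega_0,\Sigma_0)$.

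\emph{Degeneracy vanishes.}
Let $x^*$ be the critical point from Proposition~\ref{settle}(c), and let $z^*=z^\mu(\omega+x^*)$. In the frame $\cF_1$ we have $\deg_\eps(z^*)\le d$. By Proposition~\ref{settle}(b), we may apply Proposition~\ref{halving} at the levels $j=2+c_2,\,2+2c_2,\dots,J$, with $k=d,\lfloor d/2\rfloor,\dots,1$. We conclude that $\deg_\eps(z^*)=0$ in the frame $\cF_{J-1}$. The total probability of all exceptional events is at most $10J/K\le p$.

\emph{Removing the smoothing.}
Work in $\cF_{J-1}$, whose scale $s$ lies in $[Q^{-J},1]$. We have $\|D\Theta(z^*)^{-1}\|\le1/\eps$, and $\|D^2\Theta\|\lesssim1$ near $z^*$. So $\Theta$ has a local inverse on a ball of radius $\eps^2/K^c$, with derivative at most $2/\eps$ and second derivative $\lesssim\eps^{-3}$. Hence there is $\Gamma=Q^{c_4J}\ge12Q$, with $c_4\ge2$ an absolute integer independent of $c_*$, such that
\[
z(y,\nu)=\Theta^{-1}\big(\omega+y,\ \nu I/s^2\big)
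\]
is defined for $|y-x^*|\le1/\Gamma$ and $|\nu-\mu|\le1/\Gamma$, and its component $x(y,\nu)$ has first and second derivatives bounded by $\Gamma$. We take $c_4$ large and fix $c_*=10c_4$, so that $\mu=\Gamma^{-10}$.

For $\nu>0$, the equation $\hat S\circ\hat V=\nu I/s^2$ prevents $\hat S$ and $\hat V$ from being singular. By connectedness they remain positive definite, and uniqueness in the Lyapunov equation gives $SV=\nu I$. Letting $\nu\downarrow0$, we see that $z(y,0)$ solves \eqref{opt} with $\nu=0$. Thus $x(y,0)$ is the proximal point of $\tau F$ at $y$, and $\nabla e^0_\omega(y)=y-x(y,0)$. It follows that
\[
|\nabla e^0_\omega(x^*)|\le\Gamma\mu,\qquad\frac1{4Q}I\preceq\nabla^2e^0_\omega(y)\preceq I\quad\text{for }|y-x^*|\le2\Gamma^{-2}.
\]
So $e^0_\omega$ has a critical point $\bar x$ within $\Gamma^{-8}$ of $x^*$, and $|x_0-\bar x|\le2\Gamma^{-8}$.

\emph{Conclusions.}
Since $\tau F\ge e^0_\omega$, with equality at $\bar x$, we obtain (a). The proximal map contracts the ball of radius $\Gamma^{-2}$ about $\bar x$ by the factor $1-1/(4Q)$, which gives the rate in (c). In the original variables the prox parameter is $256L^2/\tau$. The Hessian of $e^0_\omega$ is $\Gamma$-Lipschitz on the same ball, so the usual Newton estimate gives (d).

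For $y$ in this ball, the multipliers of the proximal subproblem form a convex set. Local injectivity of $\Theta$ makes one of them isolated, so it is unique. At $z(y,0)$ we have $\hat S\hat V=0$, and every row of $D\Theta$ has norm at least $\eps/2$. Hence $\hat S+\hat V\succeq\frac12\eps I$. By \eqref{Sbound}, both $S_\circ$ and $V_\circ$ are at least $(s^2/K^c)I$. The nonzero eigenvalues of $S$ and $V$ are therefore at least $\eps s^2/K^c$, and in each block the two ranks sum to the order of the block. With $y=\bar x$ and $\bar V=V/\tau$, this gives (b). Finally, both ranks are lower semicontinuous in $y$ and have constant sum, so they are constant on the ball. This completes (c).
\end{proof}

\section{Classical nonlinear and semidefinite programming}\label{sec:nlp}

We end by specializing to the constrained problem
\begin{equation}\label{NLP}
\min_x\ f(x)-\ip ax\qquad\text{subject to}\qquad G(x)+B\preceq0,
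\end{equation}
where $G:\R^n\to\bS$, and we use the original, unscaled variables. Diagonal matrices give inequality-constrained nonlinear programming, with $B$ perturbing the right-hand sides. A multiplier at a feasible point is a matrix $\Lambda\succeq0$ in $\bS$ with $\nabla f(x)+\nabla G(x)^*\Lambda=a$ and $(G(x)+B)\Lambda=0$.

\begin{assumption}[Uniform Mangasarian--Fromovitz]\label{MF}
The functions $f$ and $G$ are three times continuously differentiable. Their values at $0$ and their first three derivatives are bounded by $L\ge1$, and $\lmax(G(x))\ge|x|/L-L$ for all $x$. Moreover, $|\nabla G(x)^*V|\ge1/L$ for every $x\in\R^n$ and $V\in\bS$ such that
\[
V\succeq0,\qquad\tr V=1,\qquad\ip V{G(x)}\ge\max\{\lmax(G(x)),0\}-1/L.
\]
\end{assumption}

The condition is imposed also at infeasible points, since we are not given a feasible start. It allows the active gradients to be linearly dependent, or arbitrarily close to dependent. For example, let $G$ be affine with a bounded feasible set and a Slater point. Then the conditions on $G$ hold with $L$ polynomial in the size of the data, the radius of the set, and the reciprocal of the Slater margin. After cutting off the objective outside a large ball, we thus cover nonconvex quadratic minimization over such polytopes and spectrahedra.

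\begin{corollary}
Suppose Assumption~\ref{MF} holds and $p\in(0,1)$. Let $(a,B)\sim\cN(0,\sigma^2I)$ with $0<\sigma\le(2nmL/p)^{-c}$, for a suitable absolute constant $c$, and put $K=2nmL/(\sigma p)$. With probability at least $1-p$, a randomized algorithm using $K^{O(\log^22m)}$ basic steps returns a starting point and a prox parameter for which the following holds.

The proximal point iterates $x_1,x_2,\dots$ for the exact penalty function
\[
f(x)-\ip ax+4L^2\max\{\lmax(G(x)+B),0\}
\]
are feasible for \eqref{NLP}. They converge linearly, with ratio $1-K^{-O(\log2m)}$, to a strict local minimizer $\bar x$ of \eqref{NLP} that has a unique and strictly complementary multiplier. Every block of $G(x_k)+B$ has the same rank as at $\bar x$. In the diagonal case, every $x_k$ has exactly the active set of $\bar x$.
\end{corollary}
\begin{proof}
Draw an independent scalar $b\sim\cN(0,\sigma^2)$. Apply Theorem~\ref{main} to
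\[
C(x)=\Diag\big(f(x),\ f(x)I+4L^2G(x)\big),
\]
with tilt $a$ and shift $\Diag(b,\ bI+4L^2B)$. Up to the constant $b$, the objective is the penalty function. The hypotheses of the theorem hold after polynomial changes in $L$ and $\sigma$. The bound on $\sigma$ ensures its size conditions, and also $|B|\le1/(2L)$, except with probability $p/2$.

Suppose $\Lambda\succeq0$ is nonzero, $\nabla f(\bar x)+\nabla G(\bar x)^*\Lambda=a$, and the range of $\Lambda$ lies in the top eigenspace of $G(\bar x)+B$, with nonnegative eigenvalue. Assumption~\ref{MF} applies to $\Lambda/\tr\Lambda$ and gives
\[
\tr\Lambda\le L\,|a-\nabla f(\bar x)|\le2L^2.
\]
Write the multiplier from the theorem as $\bar V=\Diag(v,\Lambda/(4L^2))$. The trace bound shows that $v\ge\frac12$. So the first block attains the largest eigenvalue, and $\bar x$ is feasible.

The same bound shows that every multiplier for \eqref{NLP} at $\bar x$ arises from a multiplier for the penalty problem. Uniqueness and strict complementarity thus follow from part (b) of the theorem, and strict local minimality from part (a). By part (c), the first block also attains the largest eigenvalue at each $x_k$, and the multiplicities in the other blocks agree with those at $\bar x$. This gives the remaining claims.
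\end{proof}

We have made no attempt to optimize the constants, and the search procedure is not intended as a practical method. We do not know whether the exponent $\log^2 2m$ can be lowered. Two extensions that we leave open are an analysis with inexact subproblems and rounding, and a treatment of other outer functions whose subdifferential graphs admit a comparable scaling.

\end{document}
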